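# On the Size of Hard Instances of Product Arrangement

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maximum Product Arrangement (MaxPA) asks for a labelling of the vertices of a graph by $1,\dots,n$ that maximizes the sum, over the edges, of the product of the two labels. We give a polynomial-time many-one reduction from 3-SAT with $N$ clauses to MaxPA on an unweighted dense graph with only $N\,2^{O(\log^*N)}/\log N$ vertices. Every satisfying assignment is represented by an optimal arrangement. Among reductions with this property, the number of vertices is optimal up to the factor $2^{O(\log^*N)}$. The same results hold for Minimum 2-Sum. Consequently a $2^{O(n)}$ algorithm for either problem, like those known for Linear Arrangement and Bandwidth, would solve 3-SAT in time $2^{N/(\log N)^{1-o(1)}}$. No complexity hypothesis is used.

## 1 Introduction

Serna and Xhafa [10] introduced MaxPA as an application of positive quadratic programming. They modelled it on Linear Arrangement, where an edge contributes the distance between its labels. They state an NC approximation scheme for dense graphs. They also claim, without proof, that MaxPA is NP-complete on non-bipartite graphs, and they expect the arguments for Linear Arrangement to carry over.

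We ask how far this analogy goes. An arrangement is described by about $n\log n$ bits, but the classical layout problems do not need that much search. Linear Arrangement, Cutwidth and Pathwidth can be solved in time $2^nn^{O(1)}$ [1], and Bandwidth in time $2^{O(n)}$ [4]. Does the product behave in the same way, or can it make each vertex of an unweighted graph carry $\log n$ bits of a hard problem?

We show that each vertex can carry $\log n/2^{O(\log^*n)}$ bits. Our reduction from 3-SAT produces fewer vertices than the formula has clauses, by a factor that is almost logarithmic. In particular it proves the claim of [10]. It also applies to Minimum 2-Sum, the quadratic version of Linear Arrangement, whose NP-completeness is due to George and Pothen [6].

The closest earlier work is that of Cygan et al. [3]. They reduce sparse instances of size $N$ to Subgraph Isomorphism, and hence to Quadratic Assignment, on $O(N/\log N)$ vertices. They lose no $\log^*$ factor, but their reduction takes exponential time and makes essential use of both input matrices. In MaxPA one matrix is the fixed rank-one matrix $(ij)$. Socała [11] obtains a similar compression for Channel Assignment using edge weights. Knop, Pilipczuk and Wrochna [8] compress the number of constraints of an integer program, while the number of variables stays linear.

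Such reductions have usually been read as lower bounds under the Exponential Time Hypothesis [7]. The preprint [12] reports that this hypothesis has been refuted, and takes up the search for $2^{o(n)}$ algorithms for layout problems. We do not assume the hypothesis. Our reduction runs in polynomial time, so it transfers any running time, however small. It is not itself a lower bound on time: its force depends on the true complexity of 3-SAT.

The proof has two parts. First, a label holds many bits that must be sent to different places, although an edge sees only the whole label. We separate the bits by Chinese remaindering, using Paley matrices in place of large coefficients. Grouping bits by a balanced coloring follows [3]. Making unwanted signals vanish together is the idea of interference alignment [2], and the recursion on word size resembles that of Fürer [5]. Secondly, we remove domain restrictions, weights, signs and linear terms from a quadratic program, at a constant cost per variable.

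## 2 Definitions

Write $[n]=\{1,\dots,n\}$, and $|\cdot|$ for the Euclidean norm of a vector. Logarithms are binary, and $\log^*$ is the iterated logarithm. An *arrangement* of a simple graph $G=(V,E)$ on $n$ vertices is a bijection $f:V\to[n]$. We call $G$ *dense* if its minimum degree is at least $n/4$.

**Maximum Product Arrangement** asks, given $G$ and $c$, for an arrangement with
$$\sum_{uv\in E}f(u)f(v)\ge c .$$

**Minimum 2-Sum** asks, given $G$ and $c$, for an arrangement with
$$\sum_{uv\in E}(f(u)-f(v))^2\le c .$$

In a 3-CNF formula, each clause has one to three literals on distinct variables, and every variable occurs. By repeating clauses we may assume that their number $N$ is large.

A **list program** of width $M$ has integer variables $z_1,\dots,z_k$, nonempty lists $\mathcal L_i\subseteq\{0,\dots,M\}$, and an objective $\Phi(z)=|Ez-e|^2$ with integer data. The matrix $Q=E^TE$ must satisfy the following conditions.

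- Its off-diagonal entries lie in $\{0,\pm1\}$, and each row has at most $M$ nonzero entries.
- Its diagonal entries, and the entries of $E^Te$, are at most $M$ in absolute value.
- There are at most $M$ different pairs $(\mathcal L_i,Q_{ii})$. We call these pairs *types*.

A *solution* is a vector with $z_i\in\mathcal L_i$ for all $i$ and $\Phi(z)=0$.

A reduction is *faithful* if a polynomial-time map sends the solutions of the new instance onto the solutions of the old one. Our main result is the following.

**Theorem 1** *There is a faithful polynomial-time reduction from 3-SAT with $N$ clauses to MaxPA on dense non-bipartite graphs with $N\,2^{O(\log^*N)}/\log N$ vertices. Whenever the threshold $c$ is reached, it is the optimum.*

It follows by composing Theorems 2 and 3 below.

## 3 Packing a Formula into a List Program

**Theorem 2** *There is a faithful polynomial-time reduction from 3-SAT with $N$ clauses to list programs with $k$ variables and width $M\le k^{1/20}$, where $N/\log N\le k\le N\,2^{O(\log^*N)}/\log N$.*

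### 3.1 The primes

We use sets of primes $P_1,\dots,P_L$. Let $w_\ell=|P_\ell|$, let $m_\ell$ be the product of the primes in $P_\ell$, and put $m_{L+1}=1$. Take $P_L=\{3,5\}$. For $\ell<L$, let $P_\ell$ consist of the $w_\ell$ smallest primes above $2m_{\ell+1}^5$, where $w_\ell=m_{\ell+1}$ for $1<\ell<L$, and $2\le w_1\le m_2$.

By Chebyshev's estimates these primes are below $m_{\ell+1}^C$, for an absolute constant $C\ge 2$. With $W=w_1\cdots w_L$, induction gives
$$W\le\log m_1\le C^LW,\qquad \prod_{j\ge\ell}m_j\le m_\ell^2 . \tag{1}$$

Fix a sufficiently small constant $\delta>0$, and choose $L,w_1$ so that $m_1$ is as large as possible subject to $m_1\le N^\delta$. Increasing $w_1$ by one, or opening a new first level with two primes, multiplies $\log m_1$ by at most a constant. Hence $\log m_1=\Omega(\log N)$. Also $m_\ell\ge2^{m_{\ell+1}}$ for $1<\ell<L$, so $L\le\log^*N+O(1)$. Therefore
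$$W\ge\log N/2^{O(\log^*N)}. \tag{2}$$
We call a quantity *small* if it is at most $m_1^{O(1)}$, with an exponent independent of $\delta$. By (1), $2^W$ is small.

### 3.2 Modules

For each odd prime $p$, Paley [9] constructed a matrix $C_p$ of order $p+1$, with entries $0,\pm1$, such that $C_p^TC_p=C_pC_p^T=pI$. Since $|\det C_p|=p^{(p+1)/2}$, its rank modulo $p$ is at least $(p+1)/2$. Fix a set $R_p$ of $(p+1)/2$ rows that are independent modulo $p$.

We work in the tensor product of the spaces $\mathbb Z^{p+1}$, over all the chosen primes. Its dimension $b$ is small, and its coordinates are indexed by tuples $r=(r_p)$. Let $C_p$ act on the factor $p$. For $p\in P_\ell$ put
$$U_\ell=\prod_{q\in P_\ell}C_q,\qquad A_p=\prod_{q\in P_\ell\setminus\{p\}}C_q^T,\qquad D_p=A_pU_\ell=\frac{m_\ell}{p}\,C_p .$$
All these matrices commute. The absolute row sums of $D_p$ equal $m_\ell$.

A *color* of level $\ell$ is a sequence $\chi=(p_1,\dots,p_\ell)$ with $p_i\in P_i$. Put $A_\chi=A_{p_1}\cdots A_{p_\ell}$. Both $A_\chi$ and $U_\ell$ have entries $0,\pm1$, and both $A_\chi^TA_\chi$ and $U_\ell^TU_\ell$ are multiples of the identity.

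A *module* consists of vectors $F^0=u,F^1,\dots,F^L\in\mathbb Z^b$ with $F^\ell=U_\ell F^{\ell-1}$. It has a *slot* $(\chi,r)$ for each color $\chi$ and each index $r$. The *value* of this slot is
$$(A_\chi F^\ell)_r=(D_{p_1}\cdots D_{p_\ell}u)_r .$$
Its *content* is $(u_\chi)_r$, where $u_\emptyset=u$ and $u_{\psi p}=D_pu_\psi\bmod p$. Residues are always taken in $(-p/2,p/2)$.

The index $r$ is *$\chi$-good*, and the slot is *good*, if $r_{p_i}\in R_{p_i}$ for all $i\le\ell$. Each color of level $\ell$ has $b/2^\ell$ good slots. A module is *tame at level $\ell$* if its good slots of that level have contents in $\{0,\dots,m_{\ell+1}\}$. At level $L$ this says that the contents are bits.

**Lemma 1 (Encoding)** *Any bits can be prescribed as the contents of the good slots of level $L$, by a module that is tame at every level and has $u\in\{0,\dots,m_1\}^b$.*

**Proof.** We define vectors $t_\psi$, starting from the longest colors. At level $L$, put the given bits on the good indices and zeros elsewhere.

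Let $\psi$ have level $i<L$, and let $p\in P_{i+1}$. The congruence $D_pt_\psi\equiv t_{\psi p}\pmod p$, restricted to the $\psi p$-good indices, is solvable: $m_{i+1}/p$ is invertible modulo $p$, and the rows in $R_p$ are independent. By the Chinese Remainder Theorem, one vector $t_\psi$ with entries in $[0,m_{i+1})$ solves it for all $p\in P_{i+1}$.

Put $u=t_\emptyset$. The matrix $D_p$ only mixes indices that differ in coordinate $p$, and the entries of $t_{\psi p}$ lie in $[0,p/2)$. By induction on the level, $u_\psi$ agrees with $t_\psi$ on all $\psi$-good indices. □

**Lemma 2 (Decoding)** *Let $y$ be the sum of the values of some good slots of level $\ell$, with pairwise different colors. Suppose that their modules are tame at levels $1,\dots,\ell-1$. If one of the slots has color $(p_1,\dots,p_\ell)$, its content is*
$$(\cdots((y\bmod p_1)\bmod p_2)\cdots)\bmod p_\ell . \tag{3}$$

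**Proof.** Let $\psi_i=(p_1,\dots,p_i)$. Each slot in the sum whose color has the form $(\psi_i,q_{i+1},\dots,q_\ell)$ contributes the term
$$(D_{q_{i+1}}\cdots D_{q_\ell}u_{\psi_i})_r ,$$
where $u$ and $r$ belong to that slot. Let $y_i$ be the sum of these terms. Then $y_0=y$, and $y_\ell$ is the required content.

If $q_{i+1}\ne p_{i+1}$, then $D_{q_{i+1}}$ is divisible by $p_{i+1}$. Hence $y_i\equiv y_{i+1}\pmod{p_{i+1}}$.

For $1\le i<\ell$, each term involves only $\psi_i$-good entries of $u_{\psi_i}$. There are at most $w_{i+1}\cdots w_\ell$ terms. Tameness and (1) give
$$|y_i|\le m_{i+1}\prod_{j>i}w_jm_j\le m_{i+1}^5<p_i/2 .$$
Also $|y_\ell|<p_\ell/2$ by definition. Thus $y_{i+1}=y_i\bmod p_{i+1}$ at every step. □

### 3.3 The layout

We first turn the formula into a network. There is a *gate* for each clause and for each occurrence of a variable. *Wires* join each occurrence to its clause, and join consecutive occurrences of the same variable. Each wire carries a bit. An occurrence gate requires its wires to be equal, and a clause gate requires its clause to be satisfied.

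This is a simple graph of maximum degree 3, with between $N$ and $6N$ wires. Its consistent wire assignments correspond bijectively to the satisfying assignments.

Color the wires with the $W$ colors of level $L$, so that the wires at a gate have different colors. Always choosing the least used permitted color uses each color at most $K=O(N/W)$ times.

**Lemma 3 (Packing)** *Let $\Gamma$ be a simple bipartite graph with no 4-cycle and maximum degree at most $D$. Let $X$ be a colored set of vertices on one side, with at most $\kappa t$ vertices of each color. Suppose that every subset of $X$ with at most $\kappa$ vertices of each color has total degree at most $D$. Then $X$ can be split in polynomial time into at most $t+2D^4$ such subsets, so that contracting them leaves a simple graph with no 4-cycle.*

**Proof.** Take $t+2D^4$ bins and insert the vertices one at a time, contracting as we go. When $x$ arrives, fewer than $t$ bins are full for its color, and at most $2D^4$ bins are within distance 4 of it. Put $x$ in any other bin. A new double edge or 4-cycle would require a path of length 2 or 4 between $x$ and that bin. □

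We now form sets of slots, called *collectors*.

**Lemma 4 (Layout)** *In polynomial time we can create modules, give each wire its own good slot of level $L$, and form collectors with the following properties.*

1. *Each slot of level below $L$ is in exactly one collector, and each slot of level $L$ is in exactly two.*
2. *The slots of a collector have the same level, different colors and different modules. Two modules meet in at most one collector of each level.*
3. *Each good slot of level below $L$ is in a* checker, *a collector consisting of good slots. Each gate belongs to a* gate collector, *which consists of the wires of a set of gates. The remaining collectors are called* idle.
4. *The gate collectors impose only a small number of different conditions on their colors.*

*The number of module coordinates and collectors is $O(L2^LK)$ plus a small number.*

**Proof.** All applications of Lemma 3 use $D=2bW$, which is small.

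The *kind* of a gate is its set of colors together with its predicate on them. There are $O(W^3)$ kinds. We remove the gates in rounds. In round $j$, choose a maximal set of remaining kinds with disjoint color sets. Remove $n_j$ gates of each of these kinds, where $n_j$ is just large enough to exhaust one of them.

There are $O(W^3)$ rounds. Fix a kind used in the last round. Every round uses one of its at most three colors, and each color occurs at no more than $2K$ gates. Hence $\sum_jn_j\le6K$.

The incidence graph of gates and wires has no 4-cycle. For each round, apply Lemma 3 to its gates, colored by kind, with $\kappa=1$ and $t=n_j$. The resulting sets are the gate collectors. The condition imposed by one of them is determined by its round and a subset of at most $W$ kinds. This proves property 4.

Next apply Lemma 3 to the wires, with $\kappa=b/2^L$. The resulting sets are the modules. Their number $\beta$ is at most $\lceil2^LK/b\rceil+2D^4$. Give each wire a good slot of its color in its module.

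For each unused slot of level $L$, attach two pendant vertices of its color to its module. Pack these with $\kappa=1$ and $t=2\beta b$, obtaining idle collectors.

For each level $\ell<L$, start again from isolated modules and attach one pendant vertex per slot. Pack the good slots into checkers and the others into idle collectors, with $\kappa=1$ and $t=\beta b$. At each level the final incidence graph is simple and has no 4-cycle, which gives property 2. □

### 3.4 The program

**Proof of Theorem 2.** The variables are the coordinates of the vectors $F^\ell_I$ of all modules $I$, and one variable $y_e$ for each collector $e$. Writing $\ell(e)$ for the level of $e$, the objective is
$$\sum_{I,\ell}|F_I^\ell-U_\ell F_I^{\ell-1}|^2+\sum_e\Big(y_e-\sum_{(I,\chi,r)\in e}(A_\chi F_I^{\ell(e)})_r\Big)^2 . \tag{4}$$

Consider the off-diagonal entries of its matrix.

- Within one vector $F_I^\ell$ they vanish. By properties 1 and 2, this part is a sum of multiples of $I$, $U_{\ell+1}^TU_{\ell+1}$ and the matrices $A_\chi^TA_\chi$.
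- Between $F_I^\ell$ and $F_I^{\ell-1}$ they are entries of $-U_\ell$.
- Between different modules, or between a module and some $y_e$, at most one square contributes, by property 2.

All other off-diagonal entries vanish. So all lie in $\{0,\pm1\}$. The row supports are small, and the diagonal entries are small and take at most $L+2$ values.

All lists are contained in $[-m_1^4,m_1^4]$, which covers the values produced by Lemma 1. For module coordinates and idle collectors, the list is this whole interval. For a checker of level $\ell$, keep those $y$ for which (3) lies in $\{0,\dots,m_{\ell+1}\}$ for each of its colors. For a gate collector, keep those $y$ for which (3) gives bits satisfying its gates. Lemmas 1 and 2, applied to a single module, show that the lists are nonempty. The number of different lists is small.

Suppose that (4) vanishes and the lists are respected. By Lemma 2 and induction on $\ell$, the checkers force every module to be tame at each level $\ell<L$. Each gate collector therefore decodes the true contents of its slots. A wire is a single slot, so its two gates read the same bit, and we obtain a satisfying assignment. Conversely, Lemmas 1 and 2 extend every satisfying assignment to a solution.

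Translating the variables makes the lists nonnegative and gives a list program of small width. There are at least $N/W\ge N/\log N$ gate collectors. The upper bound on $k$ follows from Lemma 4 and (2). For $\delta$ small enough, the width is at most $k^{1/20}$. □

## 4 From List Programs to Graphs

**Theorem 3** *For $k$ large, there is a faithful polynomial-time reduction from list programs with $k$ variables and width $M\le k^{1/20}$ to MaxPA on dense non-bipartite graphs with $O(k)$ vertices. Whenever the threshold is reached, it is the optimum.*

In the intermediate programs the variables are partitioned into *blocks*. A point is *feasible* if each block of size $s$ is assigned a permutation of $[s]$. Thus the sum and the sum of squares of a block are constant. All constants below are computable in polynomial time.

### 4.1 Removing the lists

Let $g$ be the least power of two above $C_0M^6$, for a large constant $C_0$. Put $g'=g+(M+1)^2$ and $S=2g$. Then $S^2=o(k)$.

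Pad each type $(\mathcal L,d)$ to a multiple of $g$ variables. Each new variable $z$ gets the term $d(z-v)^2$, for a fixed $v\in\mathcal L$. Split each type into *groups* of $g$ variables.

For each group we create three blocks:

- variables $x_1,\dots,x_{g'}$;
- variables $y_1,\dots,y_{g'}$ and *separators* $f_1,\dots,f_M$;
- $g'$ further variables, which include a variable $h_v$ for each $v\in\mathcal L$.

The variables of the group are represented by $z_i=y_i-x_i$, for $i\le g$. Put $f_0=0$, $f_{M+1}=g'+M+1$, and $\gamma_v=f_{v+1}-f_v-1$ for $0\le v\le M$. Define
$$R=\sum_{i\le g'}(y_i-x_i)^2-\sum_vv^2\gamma_v,\qquad T=\sum_{v\in\mathcal L}(\gamma_v-h_v)^2+\sum_{v\notin\mathcal L}\gamma_v^2 .$$

**Lemma 5** *On feasible points, $R+(M^2+1)T\ge0$. The vectors $(y_i-x_i)_{i\le g}$ at points of equality are exactly those in $\mathcal L^g$.*

**Proof.** Let $f^*$ be the sorted sequence of separators, with gaps $\gamma^*$. The $r$-th smallest $y_i$ equals $r+\zeta_r$, where $\zeta_r$ counts the separators below it. The value $v$ occurs $\gamma_v^*$ times among the $\zeta_r$. By the rearrangement inequality,
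$$\sum_i(y_i-x_i)^2\ge\sum_vv^2\gamma_v^* ,$$
with equality only if each $x_i$ is the rank of $y_i$. Consequently
$$R\ge\sum_vv^2(\gamma_v^*-\gamma_v)=-\sum_{v=1}^M(2v-1)(f_v^*-f_v).$$

Since the $h_v$ are positive and all quantities are integers, the total descent of the sequence $f$ is at most $T$. Hence $f_v^*\le\max_{u\le v}f_u\le f_v+T$. It follows that $R\ge-M^2T$, which proves the inequality.

At equality we have $T=R=0$. The separators are then sorted, $\gamma_v=0$ for $v\notin\mathcal L$, and $x_i$ is the rank of $y_i$. Thus $y_i-x_i\in\mathcal L$.

Conversely, let $z_1,\dots,z_g\in\mathcal L$. Order the elements of $\mathcal L$ by increasing multiplicity. Give the $j$-th element $j$ of the $(M+1)^2$ spare indices, and give the remaining indices to the last element. The multiplicities are now positive and distinct. Let $x_i$ be the rank of $z_i$, breaking ties arbitrarily, and put $y_i=x_i+z_i$. Place the separators in the free positions in increasing order, and set $h_v=\gamma_v$. Then $R=T=0$. □

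Let $\mu$ be a power of two with $M<\mu\le2M$, and put
$$\Psi=\Phi(y-x)+\sum_{\text{groups}}(\mu-d)\big(R+(M^2+1)T\big).$$
By Lemma 5, $\Psi\ge0$, and its zeros map onto the solutions of the list program. There are $\Theta(k)$ variables, in blocks with sizes in $[S/2,S)$.

**Lemma 6** *Write $\xi$ for the vector of all variables. On feasible points, $\Psi$ differs by a constant from*
$$F(\xi)=\xi^TA\xi-|B\xi|^2+c^T\xi .$$
*Here $A$ is symmetric with zero diagonal, $B$ has $O(k)$ rows, and both have entries $0,\pm1$. Each of their rows and columns has at most $\Delta$ nonzero entries, where $8\Delta^2\le S$. The entries of $c$ are integers of size $O(S^2)$.*

**Proof.** The off-diagonal part of $Q$, evaluated at $y-x$, gives $A$.

In each group, call the pairs $x_i,y_i$ with $i\le g$ *ordinary*. Also call ordinary $g$ variables $a_1,\dots,a_g$ of the third block, other than the $h_v$. The other $O(M^2)$ variables are *special*. The remaining quadratic part of the group is
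$$\mu\sum_{i\le g}(y_i-x_i)^2+\Theta ,$$
where $\Theta$ is a positive semidefinite form in the special variables. Its matrix is integral, with absolute row sums $O(M^3)$. Let $\lambda=O(M^3)$ be a power of two bounding these sums.

Subtract $2\mu+\lambda$ times the sum of squares of all variables of the group, which is a constant. The ordinary variables then contribute
$$-\mu\sum_i(x_i+y_i)^2-2\mu\sum_ia_i^2-\lambda\sum_i(x_i^2+y_i^2+a_i^2).$$
This consists of five sums of $g$ squares, each with a weight $\nu$ that is a power of two dividing $g$. Apply the Hadamard matrix of order $\nu$ to consecutive sets of $\nu$ forms. This writes each sum with $g$ unweighted squares of forms with coefficients $0,\pm1$.

The special variables contribute the negative of a diagonally dominant integer form. That form is a sum of $O(M^5)$ squares of forms $a$, $a+a'$ and $a-a'$, and each variable occurs in at most $2\mu+\lambda$ of them.

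Thus $B$ has $O(g)$ rows per group, and we can take $\Delta=2\mu+\lambda=O(M^3)$. The choice of $C_0$ gives $8\Delta^2\le S$. The linear coefficients are $O(M^3g)$. □

### 4.2 Removing signs and squares

One program *simulates* another if its minimum is a known increasing affine function of the other minimum, and its optimal points map in polynomial time onto the other optimal points.

**Lemma 7** *The minimization of $F$ is simulated by a program*
$$\text{minimize}\quad\sum_{ij\in E(H)}x_ix_j+\sum_ic_ix_i \tag{5}$$
*with $n_1=\Theta(k)$ variables in $O(n_1/S)$ blocks. Here $H$ is a simple graph of maximum degree at most $3S$, and the $c_i$ are integers of size $O(Sn_1)$.*

**Proof.** Take two copies $\xi,\xi'$ of the variables. Write $A=A_+-A_-$ and $B=B_+-B_-$, with 0/1 matrices of disjoint supports. Choose even integer vectors $c',c''$ with $c'+c''=2c$ and $|c'_i-c_i|\le1$.

For a block of size $s$, take $s$ non-constant columns of the Sylvester–Hadamard matrix of order $S$, and replace each $-1$ by $0$. The resulting matrix has Gram matrix $\frac S4(I+\mathbf 1\mathbf 1^T)$. Let $Z$ be the direct sum of these matrices over the blocks. With $v=\xi-\xi'$, feasible points satisfy
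$$|Z(\xi+\xi')|^2=\text{const}-\tfrac S4|v|^2 .$$

Define two vectors of linear forms,
$$\alpha=\big(B_+\xi-B_-\xi',\ Z(\xi+\xi')\big),\qquad\bar\alpha=\big(B_-\xi-B_+\xi',\ -Z(\xi+\xi')\big),$$
and put
$$F_2=\xi^TA_+\xi+\xi'^TA_+\xi'-2\xi^TA_-\xi'+c'^T\xi+c''^T\xi'-|\alpha|^2-|\bar\alpha|^2 .$$
Expanding gives
$$F_2=F(\xi)+F(\xi')+\text{const}+\Big[v^TA_-v-2(B_+v)^T(B_-v)+(c'-c)^Tv+\tfrac S2|v|^2\Big].$$
Since $v$ is integral, the bracket is at least $(S/2-\Delta-2\Delta^2-1)|v|^2\ge0$. Hence $F_2$ simulates $F$, and its minimum is attained with $\xi'=\xi$. At such points $\bar\alpha=-\alpha$.

Now change variables by reversing the second copy: in a block of size $s$, put $\bar\xi_i=s+1-\xi'_i$. The quadratic terms coming from $A$ all become positive. Each entry of $\alpha$ or $\bar\alpha$ becomes a constant of size $O(S^2)$ plus a sum of at most $2S$ distinct variables. For the rows of $Z$ this uses that minus the sum of part of a block equals the sum of the rest, up to a constant. Each variable occurs in at most $\Delta+S$ of these forms.

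It remains to realize the negative squares. Let $\alpha$ have $m=O(k)$ entries. Each has absolute value at most $2S^2$ on feasible points. Add two blocks of size $2(2m+2S^2)$, and center their labels, so that the values are half-integers symmetric about zero.

Give each of the $2m$ forms $\ell$ its own variables $a$ and $b$, one from each new block. Replace $-\ell^2$ by
$$(a+b)^2+2(a+b)\ell\ \ge\ -\ell^2 . \tag{6}$$
Match the remaining variables of each new block in pairs $a,a'$, and add the terms $(a+a')^2$. The new objective is at least $F_2$.

When $\xi'=\xi$, equality can be attained. Treat the entries $\alpha_e$ in turn. Choose unused values with $a+b=-\alpha_e$, and use $-a,-b$ for $\bar\alpha_e$. There are $4m$ candidates with $|a|<2m$, and for each of them $b$ is in range. Earlier choices exclude at most $4(m-1)$ candidates. At the end, the unused values of each block are symmetric, so matched variables can receive opposite values.

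Every new variable has its square with coefficient 1, so these squares sum to a constant. In terms of the uncentered labels, every remaining product has coefficient 2 and every linear coefficient is even. Dividing by 2 gives (5). The bounds on degrees and coefficients follow from the counts above. □

### 4.3 Removing the linear terms

An *ordered graph* is a graph $K$ with an ordered partition $V_1,\dots,V_r$ of its vertices into nonempty classes, such that all vertices of $V_a$ have the same degree $d_a$. An arrangement is *ordered* if the classes occupy consecutive intervals in the given order.

**Lemma 8** *Program (5) is simulated by minimizing $\sum_{uv\in E(K)}f(u)f(v)$ over the ordered arrangements of an ordered graph $K$ with $n_2=O(n_1)$ vertices and $\sum_a(d_a+1)=O(n_2)$.*

**Proof.** Let $J=C_1S$ for a large constant $C_1$. Since $S^2=o(n_1)$, we may assume $J^2\le n_1/4$. The classes are, in order:

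- sets $K_1,\dots,K_J$ with $|K_j|=j$;
- the blocks of (5), carrying the graph $H$;
- sets $K'_1,\dots,K'_J$ with $|K'_j|=j$;
- $4n_1$ singletons.

In an ordered arrangement, the labels of $K_j$ sum to $\sigma_j=j(j^2+1)/2$. Those of $K'_j$ sum to $\sigma_j+j\theta$, where $\theta=n_1+J(J+1)/2$. Put $K_0=K'_0=\emptyset$.

A vertex $i$ of $H$ has label $o_i+x_i$, where $o_i\le2n_1$ depends only on its block. Define
$$\tau_i=\lfloor Jn_1/2\rfloor+c_i-\sum_{j:\,ij\in E(H)}o_j .$$
For $C_1$ large, $Jn_1/4\le\tau_i\le3Jn_1/4$.

Let $e=J-\deg_H(i)$, and let $\varphi(j)=\sigma_{e-j}+\sigma_j+j\theta$ be the label sum of $K_{e-j}\cup K'_j$. Then
$$\varphi(0)\le J^3\le\tau_i<en_1\le\varphi(e),\qquad\varphi(j+1)-\varphi(j)\le\theta+2J^2\le4n_1 .$$
Hence some $j$ satisfies $0\le\tau_i-\varphi(j)<4n_1$. Join $i$ to $K_{e-j}\cup K'_j$ and to the singleton with label $s_0+\tau_i-\varphi(j)$, where $s_0$ is the first singleton label.

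The labels of the new neighbors of $i$ sum to $s_0+\tau_i$. Expanding the products shows that the value of an ordered arrangement is (5) plus a constant.

Every vertex of $H$ now has degree $J+1$. The vertices of any one new class have identical neighborhoods. Finally,
$$\sum_ad_a\le O(n_1/S)(J+1)+3n_1=O(n_1),$$
and there are $O(n_1)$ classes. □

### 4.4 Forcing the order

For the graph $K$ of Lemma 8, put
$$t_a=4\Big(d_a+\sum_{b>a}(2d_b+1)\Big).$$
Then $t_1=O(n_2)$, and
$$t_a-t_b\ge4(d_a+d_b+1)\qquad\text{for }a<b. \tag{7}$$
Let $\Lambda=C_2(n_2+t_1)$ for a large constant $C_2$.

**Proof of Theorem 3.** Add to $K$ a clique $Y=\{y_1,\dots,y_{2\Lambda}\}$ and $\Lambda$ isolated vertices. Join $V_a$ to $y_1,\dots,y_{\Lambda+t_a}$. Call the result $K^*$. It has $n\le4\Lambda$ vertices.

Consider an arrangement $f$ of $K^*$ that *minimizes* the sum of products. Exchanging two labels shows that
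$$\sum_{w\in N(u)\setminus\{v\}}f(w)>\sum_{w\in N(v)\setminus\{u\}}f(w)\quad\Longrightarrow\quad f(u)<f(v).$$
We apply this rule four times.

1. The isolated vertices receive the largest labels.
2. Let $y\in Y$ and $v\in V(K)$. At least $\Lambda/2$ neighbors of $y$ in $Y$ are not adjacent to $v$, and their labels sum to at least $\Lambda^2/8$. The neighbors of $v$ outside $Y$ contribute at most $4\Lambda n_2$. So $Y$ receives the labels $1,\dots,2\Lambda$.
3. A vertex $y_j$ with $j>\Lambda+t_r$ has a strictly smaller closed neighborhood than each of $y_1,\dots,y_\Lambda$. So its label exceeds $\Lambda$.
4. For $u\in V_a$ and $v\in V_b$ with $a<b$, the two sums differ by at least $(t_a-t_b)\Lambda-4\Lambda d_b$. This is positive by (7), so $f(u)<f(v)$.

Thus $f$ induces an ordered arrangement of $K$, shifted by $2\Lambda$. The shift changes its value by a constant, because degrees are constant on classes. The clique contributes a constant. The edges between $K$ and $Y$ do not depend on the order within classes, and their contribution is minimized by $f(y_j)=j$. Hence minimizing over $K^*$ simulates the program of Lemma 8.

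Let $G$ be the complement of $K^*$. For every arrangement, the values on $G$ and $K^*$ add up to $\sum_{i<j}ij$. The graph $G$ has $\Lambda\ge n/4$ vertices adjacent to all others, so it is dense and non-bipartite.

Take as threshold the value that corresponds to $\Psi=0$ under Lemmas 6–8 and this last step. Since $\Psi\ge0$, the threshold cannot be exceeded. The arrangements that reach it map onto the solutions of the list program. □

## 5 Applications

### 5.1 Minimum 2-Sum

Only the last step has to be changed.

**Theorem 4** *There is a faithful polynomial-time reduction from 3-SAT with $N$ clauses to Minimum 2-Sum on unweighted dense graphs with $N\,2^{O(\log^*N)}/\log N$ vertices.*

**Proof.** Take $K$, $t_a$ and $\Lambda$ as in Section 4.4, and put $D=n_2+t_1$. Add a complete bipartite graph with sides $X$ and $Y=\{y_1,\dots,y_\Lambda\}$, both of size $\Lambda$. Join $V_a$ to $y_1,\dots,y_{t_a}$. There are $n\le3\Lambda$ vertices, and the complement of this graph is dense.

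Minimizing the 2-sum of the complement amounts to maximizing the 2-sum of this graph, so consider a maximizing arrangement $f$. Call the edges outside $X\times Y$ *light*. Each vertex has at most $D$ light edges, and there are at most $n_2D$ in total.

Center the labels, and let $s_X,s_Y,s_K$ be their sums on the three parts. The edges of $X\times Y$ contribute
$$\text{const}+\tfrac12(s_Y-s_X)^2-\tfrac12s_K^2-\Lambda\sum_{v\in V(K)}f(v)^2 .$$
The last two terms and the light edges together contribute $O(D\Lambda^3)$ in absolute value. The order $X,K,Y$ has $s_Y-s_X\ge\Lambda^2$. So, after reversing $f$ if necessary, $s_Y-s_X\ge\Lambda^2/2$.

If a vertex of $Y$ precedes a vertex of $X$ by $j$ places, exchanging them gains at least $j\Lambda^2$. It loses at most $12jD\Lambda$ on light edges. Hence all of $X$ precedes all of $Y$.

If a vertex of $K$ immediately precedes a vertex of $X$, or immediately follows a vertex of $Y$, exchanging the two gains at least $\Lambda^2$ and loses at most $12D\Lambda$. Hence the order is $X,K,Y$.

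The vertices $y_1,\dots,y_{t_1}$ are the only ones in $Y$ with light edges, so they occupy the last $t_1$ positions. Suppose that $v\in V_b$ immediately precedes $u\in V_a$, with $a<b$. Exchanging them gains at least $(t_a-t_b)\Lambda$ and loses at most $2n_2(d_a+d_b)$. This contradicts (7), so $K$ is ordered.

Since degrees are constant on classes, the edges of $K$ contribute a constant minus twice the objective of Lemma 8. The other edges do not depend on the order within classes. Their contribution is maximized by placing $y_j$ in position $n+1-j$. We conclude as in Theorem 3 and compose with Theorem 2. □

### 5.2 Instance size and exact algorithms

Both problems are in NP, so Theorem 1 settles the claim of [10].

**Corollary 1** *MaxPA is NP-complete on dense non-bipartite graphs.*

The number of vertices is close to the least possible.

**Corollary 2** *Every faithful reduction from 3-SAT to MaxPA or Minimum 2-Sum needs $\Omega(N/\log N)$ vertices on some formulas with $N$ clauses. Thus Theorems 1 and 4 are optimal among faithful reductions up to the factor $2^{O(\log^*N)}$.*

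**Proof.** A formula with $N$ clauses on disjoint triples of variables has $7^N$ satisfying assignments. Faithfulness forces $n!\ge7^N$. □

Finally, the reductions transfer running times.

**Corollary 3** *Suppose that MaxPA or Minimum 2-Sum on unweighted dense graphs can be solved in time $T(n)$, where $T$ is nondecreasing. Then 3-SAT with $N$ clauses can be solved in time*
$$T\big(N\,2^{O(\log^*N)}/\log N\big)+N^{O(1)} .$$
*In particular, $T(n)=2^{O(n)}$ gives time $2^{N/(\log N)^{1-o(1)}}$.*

The same statement holds for Quadratic Assignment with one 0/1 matrix and the other matrix fixed to $(ij)$ or $((i-j)^2)$. With the fixed matrix $(|i-j|)$, the problem is Linear Arrangement and is solvable in time $2^nn^{O(1)}$.

## Open Questions

Can the factor $2^{O(\log^*N)}$ be removed? It arises only in Section 3, where each level of primes costs a constant factor. It would also be interesting to know whether a sublinear number of vertices is possible for graphs of bounded degree, and whether the greedy steps of the reduction can be carried out in NC.
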